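\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\title{The hyperbolic-type point process conditioned on its exterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the number of particles that a Landau level point process puts in a bounded set once the surrounding particles are known. Consider the lowest level in the Poincar\'e disc and finitely many disjoint smooth closed Jordan domains. As the magnetic field tends to infinity, we prove that the law of their numbers of particles, given the whole exterior, is asymptotically a discrete Gaussian law. Its covariance parameter is the capacity matrix of the domains and its centre is an explicit linear statistic. The same holds for the Ginibre process at high intensity, observed in a smooth bounded window. For a single domain, we deduce the limiting error probability of the best guess of the number of particles, which is a conformal invariant. Finally, at every hyperbolic Landau level and for a fixed field, we show that the mean conditional variance in a large disc is of the order of its hyperbolic area, like the unconditional variance computed by Demni and Lazag.
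\end{abstract}
\maketitle

\section{Introduction}
A determinantal point process with a projection kernel describes the positions of free Fermions filling a subspace (\cite{Sos}). Their repulsion may be so strong that the particles lying outside a bounded set determine the number of those lying inside. Ghosh and Peres established this rigidity for the Ginibre process by means of linear statistics with small variance (\cite{GP}). Rigidity fails for the zeros of the hyperbolic Gaussian analytic function (\cite{PV}, \cite{HS}) and for weighted Bergman kernels (\cite{BQ}, \cite{BFQ}). The conditional measures are known to be determinantal (\cite{BQS}), and Bufetov wrote them explicitly for the Bergman kernel (\cite{Buf}). Three quantitative questions remain. How large is the uncertainty left on the number of particles once the surroundings are observed? What is its asymptotic law? Can a nonlinear function of the observation predict this number better than a linear statistic?

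The Landau levels provide a natural setting for these questions. In the plane, they give the Ginibre-type point processes of Shirai (\cite{Shi}). In the Poincar\'e disc, they give the hyperbolic-type point processes $\PP^\nu_m$ of Demni and Lazag (\cite{DL}), indexed by a magnetic field $\nu$ and a level $m<\nu-1/2$. These authors proved that the variance of the number of particles in the centred disc of radius $r$ is equivalent to a constant times $1/(1-r^2)$ as $r\to1^-$. They also described the law of this number when $m=0$. We prove conditional counterparts of both results.

Our main result concerns the lowest level as $\nu\to\infty$. Fix finitely many disjoint smooth closed Jordan domains and observe all the particles outside them. Then the conditional law of their numbers of particles approaches, in total variation, a discrete Gaussian law whose covariance parameter is the capacity matrix of the domains. The observation enters only through the sums of the harmonic measures over the observed particles. For the centred disc of radius $r$, the conditional probability of finding $k$ particles becomes proportional to $r^{(k-Z)^2}$, where $Z$ is such a linear statistic. The theorem holds as well for the Ginibre process at high intensity, observed in a smooth bounded window. For a single domain, it shows that the method of Ghosh and Peres, applied to the harmonic measure, is asymptotically optimal among all measurable predictors, and it gives the limiting probability of error. At the higher hyperbolic levels we do not identify a limiting law. We prove instead two-sided bounds on the mean conditional variance. In particular, for all fixed $\nu$ and $m$, conditioning on the whole exterior of a large disc leaves a positive fraction of the variance.

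The proofs rest on Laughlin's idea that inserting a quantum of flux transports one particle (\cite{Lau}), which Avron, Seiler and Simon expressed as the index of a pair of projections (\cite{ASS1}, \cite{ASS2}). At the lowest level, a flux combined with a suitable harmonic potential is a holomorphic multiplier in the observed region. We show that an observer of this region cannot distinguish it, in the limit, from a change in the number of hidden particles. Discrete Gaussian laws are known to govern the numbers of particles in the components of a disconnected spectrum (\cite{BG}, \cite{ACC}). There the components are separated by an empty gap, whereas here they are separated by a typical configuration of the process itself.

Section 2 contains a stability estimate for general projection kernels. The main result is stated and proved in section 3. Section 4 deals with arbitrary hyperbolic Landau levels.

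\section{Projection kernels and the particles outside a set}
Let $E$ be a locally compact Polish space with a Radon measure $\mu$. We say that a set is bounded when it is relatively compact. We write $\chi_A$ for the multiplication by the indicator of $A$ and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. By a \emph{projection} we mean an orthogonal projection $K$ of $L^2(E,\mu)$ such that $\|K\chi_A\|_2<\infty$ for every bounded Borel set $A$.

\begin{defi}
The determinantal point process $\PP_K$ is the law of the random locally finite set $X\subset E$ such that
\begin{equation}\label{det}
\E\prod_{x\in X}(1+f(x))=\det(1+KfK)
\end{equation}
for every bounded Borel function $f$ with bounded support.
\end{defi}

In particular, $K$ and $uK\bar u$ define the same process when $|u|=1$. We set $N_A=|X\cap A|$ and denote by $\F_A$ the sigma-algebra generated by $X\cap A$. The centred linear statistic $S_f=\sum_{x\in X}f(x)-\E\sum_{x\in X}f(x)$ satisfies
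\begin{equation}\label{var}
\E|S_f|^2=\frac12\iint|f(x)-f(y)|^2|K(x,y)|^2\mu(dx)\mu(dy)\le\int|f(x)|^2K(x,x)\mu(dx).
\end{equation}
By continuity, $S_f$ and \eqref{var} extend to all $f$ for which the last integral is finite.

The next proposition says that a change of kernel located in unobserved sets can only shift their numbers of particles by deterministic integers.

\begin{pro}\label{stab}
Let $W,B_0,B_1,\dots,B_n$ be a Borel partition of $E$, with $B_1,\dots,B_n$ bounded, and set $N=(N_{B_1},\dots,N_{B_n})$. Let $P,P'$ be projections such that
\begin{equation*}
\|(P'-P)\chi_W\|_2\le\delta,\qquad \|\chi_{B_i}P\chi_{B_j}\|_2+\|\chi_{B_i}P'\chi_{B_j}\|_2\le\delta\quad(0\le i<j\le n).
\end{equation*}
Then there is $p\in\Z^n$ such that the law of $(X\cap W,N)$ under $\PP_{P'}$ and the law of $(X\cap W,N+p)$ under $\PP_P$ are at total variation distance at most $c_n\delta$, where $c_n$ depends only on $n$.
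\end{pro}

\begin{proof}
\emph{Step 1.} We first check a bound which is familiar in the theory of quasi-free states (\cite{PS}): for any two projections,
\begin{equation}\label{tv}
d_{TV}(\PP_P,\PP_{P'})\le\|P-P'\|_2.
\end{equation}
We may assume $\|P-P'\|_2<1$. Choose an orthonormal basis $(e_i)$ of $\Ran P$ made of eigenvectors of $P-PP'P=P(P-P')^2P$, with eigenvalues $\sin^2\theta_i$, $0\le\theta_i<\pi/2$. Since $\Ran P'\cap\ker P=\{0\}$, the vectors $e_i'=P'e_i/\cos\theta_i$ form an orthonormal basis of $\Ran P'$, and $\langle e_i,e_j'\rangle=\delta_{ij}\cos\theta_i$. The normalized Slater determinants $\Psi,\Psi'$ of the first $k$ vectors of these bases have scalar product $\prod_{i\le k}\cos\theta_i$. Hence
\begin{equation*}
\frac12\int\big||\Psi|^2-|\Psi'|^2\big|\le\frac12\|\Psi-\Psi'\|\,\|\Psi+\Psi'\|=\Big(1-\prod_{i\le k}\cos^2\theta_i\Big)^{1/2}\le\Big(\sum_i\sin^2\theta_i\Big)^{1/2}\le\|P-P'\|_2.
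\end{equation*}
As $k$ increases to the rank, the processes with densities $|\Psi|^2$ and $|\Psi'|^2$ converge weakly to $\PP_P$ and $\PP_{P'}$. The total variation distance is lower semicontinuous, so \eqref{tv} follows.

\emph{Step 2.} Let $B$ be a Borel set and let $P,P'$ be any projections with $\|(P'-P)\chi_{B^c}\|_2\le\delta$. We claim that the two laws of $X\setminus B$ are at distance at most $2\pi\delta$. If $B$ is bounded, we claim the same for the laws of $(X\setminus B,N_B)$, up to an integer shift of $N_B$.

Set $p_-=\dim(\Ran P\cap\ker P')$ and $p_+=\dim(\Ran P'\cap\ker P)$. When $B$ is bounded, $P'-P$ is Hilbert--Schmidt and both numbers are finite. Adjoin to $B$ isolated points of mass one: $p_+$ points on which we set $P=1$, $P'=0$, and $p_-$ points on which we set $P=0$, $P'=1$. This only adds a constant to $N_B$ under each law, and it makes the two dimensions equal. By the two subspaces theorem (\cite{Hal}), the orthogonal complement of $\ker(P-P')$ is then the sum of two copies of one Hilbert space, in which
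\begin{equation*}
P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad P'=e^GPe^{-G},\qquad G=\begin{pmatrix}0&-\Theta\\ \Theta&0\end{pmatrix},\qquad 0\le\Theta\le\frac\pi2.
\end{equation*}
Extend $G$ by zero. As $(P-P')^2=\sin^2\Theta\oplus\sin^2\Theta$, we have $G^*G\le(\pi/2)^2(P-P')^2$, whence $\|G\chi_{B^c}\|_2\le\pi\delta/2$ and $\|G-\chi_BG\chi_B\|_2\le\pi\delta$. By Duhamel's formula, the unitary operator $V=\exp(\chi_BG\chi_B)$ satisfies $\|e^G-V\|_2\le\pi\delta$. Therefore $\|P'-VPV^*\|_2\le2\pi\delta$, and in particular $VPV^*$ is a projection in our sense. Now $V$ commutes with every function which is constant on $B$. By \eqref{det}, the projections $P$ and $VPV^*$ give the same law to $X\setminus B$, and to $(X\setminus B,N_B)$ when $B$ is bounded. The claim follows from \eqref{tv}.

\emph{Step 3.} We return to the assumptions of the proposition, and write $\approx$ for equality up to $O_n(\delta)$ in Hilbert--Schmidt norm. The operator $\Delta=P'-P$ satisfies
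\begin{equation}\label{quad}
P\Delta+\Delta P+\Delta^2=\Delta.
\end{equation}
Fix $0\le j\le n$, and let $\chi=\chi_{B_0\cup\dots\cup B_j}$ and $\chi'=1-\chi-\chi_W$. By assumption, $\Delta\chi\approx\chi\Delta\chi\approx\chi\Delta$. Moreover,
\begin{equation*}
\chi_WP\Delta=\chi_W\Delta(1-P-\Delta)\approx0,\qquad \chi'P\Delta\chi\approx\chi'P\chi\Delta\chi\approx0,
\end{equation*}
so that $P\chi\Delta\chi\approx\chi P\Delta\chi$. With \eqref{quad}, this shows that $T_j=P+\chi\Delta\chi$ satisfies
\begin{equation*}
T_j^2-T_j\approx\chi(P\Delta+\Delta P+\Delta^2-\Delta)\chi=0.
\end{equation*}
Since $|{\bf 1}_{\{t\ge1/2\}}-t|\le2|t^2-t|$ for real $t$, the spectral projection $P_j={\bf 1}_{[1/2,\infty)}(T_j)$ satisfies $P_j\approx T_j$, and it is a projection in our sense. Set $P_{-1}=P$ and, since $T_n\approx P'$, replace $P_n$ by $P'$. Then $P_j-P_{j-1}\approx\chi_{B_j}\Delta\chi_{B_j}$ for $0\le j\le n$. We conclude by applying Step 2 to $P_{j-1}$, $P_j$ and $B_j$ for each $j$.
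\end{proof}

\section{The lowest Landau level and the discrete Gaussian law}
We treat two geometries together. In the hyperbolic one, $E=\D$ is the unit disc and $\ell(x)=1-|x|^2$. In the flat one, $E=\C$ and $\ell=1$. Let $d$ be the distance of the metric $|dx|/\ell(x)$, and take $\mu=\lambda_0=\ell^{-2}dx$, where $dx$ is the Lebesgue measure.

\begin{defi}[\cite{DL}, \cite{Shi}]
For an integer $m\ge0$ and $\nu>m+1/2$, the hyperbolic-type point process $\PP^\nu_m$ is given by the projection of $L^2(\D,\lambda_0)$ with kernel
\begin{equation}\label{ker}
K^\nu_m(x,y)=\frac{2(\nu-m)-1}{\pi}\left(\frac{1-\bar xy}{1-x\bar y}\right)^{\nu}\frac{P_m^{(0,2(\nu-m)-1)}(1-2\tanh^2d(x,y))}{\cosh^{2(\nu-m)}d(x,y)}.
\end{equation}
The Ginibre-type point process of intensity $2\nu/\pi$ is given by the projection of $L^2(\C,dx)$ with kernel
\begin{equation*}
K^\nu_m(x,y)=\frac{2\nu}{\pi}e^{\nu(2x\bar y-|x|^2-|y|^2)}L_m(2\nu|x-y|^2).
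\end{equation*}
\end{defi}

Here $P_m^{(\alpha,\beta)}$ and $L_m$ are the Jacobi and Laguerre polynomials, and the weights of \cite{DL} and \cite{Shi} have been moved from the measure to the kernel. The range of $K_0^\nu$ consists of the square integrable functions $\ell^\nu F$, respectively $e^{-\nu|x|^2}F$, with $F$ holomorphic.

Fix a Jordan domain $\Omega$ with $C^\infty$ boundary and $\overline\Omega\subset E$. In the hyperbolic case, we also allow $\Omega=\D$. Fix disjoint closed Jordan domains $B_1,\dots,B_n\subset\Omega$ with $C^\infty$ boundaries, and set
\begin{equation*}
W=\Omega\setminus(B_1\cup\dots\cup B_n),\qquad B_0=E\setminus\Omega,\qquad N=(N_{B_1},\dots,N_{B_n}).
\end{equation*}
We observe the particles in $W$. When $\Omega=\D$, these are all the particles outside $B_1,\dots,B_n$.

Let $\mathcal L$ be the space of real Lipschitz functions on $\C$ vanishing outside $\Omega$, with the scalar product
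\begin{equation*}
\langle\phi,\psi\rangle_\nabla=\frac1{4\pi}\int\nabla\phi\cdot\nabla\psi\,dx.
\end{equation*}
These functions belong to $L^2(\lambda_0)$, so that $S_\phi$ is defined. Let $\mathcal H$ be the set of those $\phi\in\mathcal L$ which are harmonic in $W$ and whose restriction to $\overline W$ is $C^\infty$. It contains the harmonic measures $\omega_1,\dots,\omega_n$, where $\omega_j$ equals $1$ on $B_j$ and $0$ on the other $B_i$. The capacity matrix and the linear predictor of $N$ are
\begin{equation*}
C=\big(\langle\omega_i,\omega_j\rangle_\nabla\big)_{1\le i,j\le n},\qquad Z=\big(\E N_{B_j}-S_{\omega_j{\bf 1}_W}\big)_{1\le j\le n}.
\end{equation*}
The matrix $C$ is positive definite and is a conformal invariant of $W$ with its labelled boundary curves. The vector $Z$ is a function of $X\cap W$, and $N-Z=(S_{\omega_j})_{j}$.

In this section, $\PP$ and $\E$ refer to the kernel $K_0^\nu$, in either geometry. For $\phi\in\mathcal L$, let $\PP_\phi$ be the probability measure with density $e^{S_\phi}/\E e^{S_\phi}$ with respect to $\PP$.

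\begin{pro}\label{flux}
Let $\phi\in\mathcal H$ be such that $b=(\langle\phi,\omega_j\rangle_\nabla)_j$ belongs to $\Z^n$. As $\nu\to\infty$, the total variation distance between the law of $(X\cap W,N)$ under $\PP_\phi$ and the law of $(X\cap W,N+b)$ under $\PP$ tends to zero.
\end{pro}

We postpone the proof and give the theorem it leads to. For $z\in\mathbb R^n$, the discrete Gaussian law with centre $z$ is
\begin{equation*}
\gamma_z(k)=\frac{\exp\left(-\frac12(k-z)\cdot C^{-1}(k-z)\right)}{\sum_{l\in\Z^n}\exp\left(-\frac12(l-z)\cdot C^{-1}(l-z)\right)},\qquad k\in\Z^n.
\end{equation*}

\begin{teo}\label{main}
Consider the lowest Landau level, in either geometry, with $\Omega,B_1,\dots,B_n$ fixed as above. As $\nu\to\infty$,
\begin{equation}\label{theta}
\E\sum_{k\in\Z^n}\big|\PP(N=k\mid\F_W)-\gamma_Z(k)\big|\longrightarrow0,
\end{equation}
and $N-Z$ converges in law to a centred Gaussian vector $\xi$ with covariance $C$. Moreover, if $\psi\in\mathcal H$ is orthogonal to $\omega_1,\dots,\omega_n$, then
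\begin{equation}\label{field}
\E\big[e^{S_\psi}\mid\F_W,N\big]\longrightarrow e^{\langle\psi,\psi\rangle_\nabla/2}\qquad\text{in }L^1.
\end{equation}
\end{teo}

Every $f\in C_c^\infty(\Omega)$ is the sum of a function supported in $\overline W$, a combination of the $\omega_j$, and a function $\psi$ as above. Given $\F_W$, the statistic $S_f$ is therefore asymptotically the sum of a known term, a discrete Gaussian term and an independent Gaussian term.

\begin{cor}\label{guess}
In the setting of Theorem \ref{main} with $n=1$,
\begin{equation*}
\inf_Y\PP(Y\ne N)\longrightarrow\operatorname{erfc}\Big(\frac1{\sqrt{8C}}\Big),\qquad \E\Var(N\mid\F_W)\longrightarrow\E\Var(\xi\mid\xi\bmod1),
\end{equation*}
where $Y$ ranges over all $\F_W$-measurable variables. The integer nearest to $Z$ has the same limiting probability of error.
\end{cor}

We need two lemmas. The first one holds at every level. The letter $c$ denotes constants which do not depend on $\nu$, $x$ or $y$.

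\begin{lem}\label{scal}
Fix $m$. For $\nu$ large enough,
\begin{equation}\label{decay}
|K^\nu_m(x,y)|\le c\,\nu e^{-2\sqrt\nu\,d(x,y)},\qquad \nu^2\int|y-x|^2e^{-2\sqrt\nu\,d(x,y)}\lambda_0(dy)\le c\,\ell(x)^2.
\end{equation}
If a Borel function $f:E\to\C$ and a point $x$ satisfy $|f(y)-f(x)|\le L|y-x|$ for all $y$, then
\begin{equation*}
\ell(x)^{-2}\int|f(y)-f(x)|^2|K^\nu_m(x,y)|^2\lambda_0(dy)
\end{equation*}
is at most $cL^2$. If $f$ is also differentiable at $x$, this quantity tends to $(2m+1)|\nabla f(x)|^2/(2\pi)$ as $\nu\to\infty$. Finally, for $\phi\in\mathcal L$, the variance of $S_\phi$ at level $m$ tends to $(2m+1)\langle\phi,\phi\rangle_\nabla$.
\end{lem}

\begin{proof}
We deal with the disc, the flat case being simpler. The first bound follows from $\log\cosh t\ge\min(t,t^2)/3$ and from
\begin{equation*}
P_m^{(0,2(\nu-m)-1)}(1-2t)={}_2F_1(-m,2\nu-m;1;t)=O\big((1+\nu t)^m\big).
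\end{equation*}
The second follows from $|y-x|\le\ell(x)\,te^{2t}$, where $t=d(x,y)$, and from the expression $\frac12\sinh(2t)\,dt\,d\theta$ of $\lambda_0$ in polar coordinates. Together they give the bound $cL^2$.

Now substitute $y=(x+\zeta/\sqrt\nu)/(1+\bar x\zeta/\sqrt\nu)$. For fixed $\zeta$,
\begin{equation*}
\sqrt\nu\,(y-x)\to\ell(x)\zeta,\qquad \nu^{-1}|K^\nu_m(x,y)|\to\frac2\pi e^{-|\zeta|^2}|L_m(2|\zeta|^2)|.
\end{equation*}
The limit follows by dominated convergence, since $\int_0^\infty tL_m(t)^2e^{-t}dt=2m+1$.

For the last assertion, write the double integral in \eqref{var}, by symmetry, as an integral over $\Omega\times E$ plus an integral over $\Omega\times(E\setminus\Omega)$. For almost every $x\in\Omega$, apply the above to $\phi$ and to $(\phi-\phi(x)){\bf 1}_{E\setminus\Omega}$. Then integrate in $x$ by dominated convergence.
\end{proof}

Until the end of this section, $K=K_0^\nu$ and $H=\Ran K$. In the next lemma, the first assertion is a known property of multiplicative functionals (\cite{BQ}) and the last one is a form of the central limit theorem of Rider and Vir\'ag (\cite{RV}). We include proofs for our class of functions.

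\begin{lem}\label{tilt}
Let $\phi\in\mathcal L$ and let $K_\phi$ be the projection onto $e^{\phi/2}H$. Then $\PP_\phi=\PP_{K_\phi}$. For $\nu$ large enough,
\begin{equation}\label{close}
|K_\phi(x,y)-K(x,y)|\le c\sqrt\nu\,e^{-\sqrt\nu\,d(x,y)},
\end{equation}
uniformly over $\phi$ with a bounded Lipschitz constant. Moreover, $\E e^{S_\phi}\to e^{\langle\phi,\phi\rangle_\nabla/2}$ as $\nu\to\infty$.
\end{lem}

\begin{proof}
For a bounded real $\psi$, the operator $J=e^{\psi/2}(Ke^\psi K)^{-1/2}$ is an isometry from $H$ onto $e^{\psi/2}H$. If $\psi$ has bounded support, \eqref{det} gives
\begin{equation*}
\frac{\E\big[e^{S_\psi}\prod_{x\in X}(1+f(x))\big]}{\E e^{S_\psi}}=\frac{\det_H(Ke^\psi(1+f)K)}{\det_H(Ke^\psi K)}=\det(1+J^*fJ)=\det(1+K_\psi fK_\psi).
\end{equation*}
This proves the first assertion when $\overline\Omega\subset E$. When $\Omega=\D=E$, apply it to $\psi=\phi{\bf 1}_{\{|x|<r\}}$ and let $r\to1$. The inequality $\log\E e^{sS_\psi}\le\int(e^{s\psi}-1-s\psi)K(x,x)\,d\lambda_0$, which follows from \eqref{det}, bounds all the exponential moments uniformly in $r$. Thus $S_\psi\to S_\phi$ and $e^{S_\psi}\to e^{S_\phi}$ in every $L^p$, $p<\infty$. As $\psi\to\phi$ uniformly, the kernels of $K_\psi=JJ^*$ converge locally uniformly to that of $K_\phi$. Hence $\PP_\phi=\PP_{K_\phi}$.

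For \eqref{close}, we use the identity of Kerzman and Stein (\cite{KS}). The operator $Q=e^{\phi/2}Ke^{-\phi/2}$ is an idempotent with range $e^{\phi/2}H$. Therefore $K_\phi Q=Q$ and $K_\phi Q^*=K_\phi$, so that $K_\phi(1+R)=Q$ with $R=Q-Q^*$. By \eqref{decay}, the kernels of $Q-K$ and $R$ are at most $c\,\nu d(x,y)e^{-2\sqrt\nu\,d(x,y)}$ in modulus. Hence $Q-K$ satisfies the bound in \eqref{close}, and
\begin{equation*}
\sup_y\int e^{\sqrt\nu\,d(x,y)}|R(x,y)|\lambda_0(dx)\le c\,\nu^{-1/2}.
\end{equation*}
By the triangle inequality for $d$, the kernel of $QR^k$ is at most $c\,\nu(c\,\nu^{-1/2})^ke^{-\sqrt\nu\,d(x,y)}$ in modulus. Summing the series $K_\phi=\sum_{k\ge0}Q(-R)^k$ gives \eqref{close}.

Finally, $\Lambda(s)=\log\E e^{sS_\phi}$ satisfies $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(s)$ is the variance of $S_\phi$ under $\PP_{s\phi}$. It is given by \eqref{var} with the kernel $K_{s\phi}$. By \eqref{decay} and \eqref{close},
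\begin{equation*}
\iint|\phi(x)-\phi(y)|^2|K_{s\phi}(x,y)-K(x,y)|^2\lambda_0(dx)\lambda_0(dy)=O(1/\nu).
\end{equation*}
Lemma \ref{scal} then gives $\Lambda''(s)\to\langle\phi,\phi\rangle_\nabla$ uniformly on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flux}]
By Green's formula, the harmonic conjugate $\tilde\phi$ of $\phi$ in $W$ has period $\pm4\pi b_j$ around $B_j$. Hence $u=e^{i\tilde\phi/2}$ is single-valued and Lipschitz on $\overline W$. Extend it to $E$ by taking its value at a nearest point of $\overline W$, chosen measurably, and set $g=ue^{\phi/2}$. Each of the functions $f=g$ and $f=1/g$ is bounded, is holomorphic in $W$, and satisfies
\begin{equation}\label{lip}
|f(y)-f(x)|\le L|y-x|,\qquad x\in W,\ y\in E.
\end{equation}
The projection onto $gH$ is $P'=uK_\phi\bar u$, so that $\PP_{P'}=\PP_\phi$. We claim that
\begin{equation}\label{loc}
\|(P'-K)\chi_W\|_2\longrightarrow0.
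\end{equation}
The idempotent $Q=gKg^{-1}$ has range $gH$, whence
\begin{equation*}
P'-K=P'(1-K)-(1-P')K=P'Q^*(1-K)-(1-P')(1-Q)K.
\end{equation*}
Consequently,
\begin{equation}\label{hank}
\|(P'-K)\chi_W\|_2\le c\,\|\chi_W(1-K)gK\|_2+c\,\|(1-K)g^{-1}K\chi_W\|_2.
\end{equation}
Let $M$ be the bounded operator with kernel $(x-y)K(x,y)$. Since $x\mapsto xK(x,y)$ belongs to $H$, the reproducing property gives
\begin{equation}\label{mod}
KM=M,\qquad MK=0.
\end{equation}
For $f=g^{\pm1}$, with complex derivative $f'$ in $W$, it follows that
\begin{equation*}
\chi_W(1-K)fK=\chi_W\big([f,K]-f'M\big)K,\qquad (1-K)fK\chi_W=(1-K)\big([f,K]-Mf'\big)\chi_W.
\end{equation*}
The squared Hilbert--Schmidt norm of each of these operators is thus at most
\begin{equation*}
\int_W\lambda_0(dx)\int_E|f(y)-f(x)-f'(x)(y-x)|^2|K(x,y)|^2\lambda_0(dy).
\end{equation*}
As a function of $y$, the Taylor remainder is at most $2L|y-x|$ in modulus and has zero gradient at $x$. By Lemma \ref{scal} and dominated convergence, the integral tends to zero. With \eqref{hank}, this proves \eqref{loc}.

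Two distinct sets among $B_0,\dots,B_n$ are at a positive distance, and one of them is bounded. By \eqref{decay} and \eqref{close}, the norms $\|\chi_{B_i}K\chi_{B_j}\|_2$ and $\|\chi_{B_i}P'\chi_{B_j}\|_2$ tend to zero for $i\ne j$. Proposition \ref{stab} now yields the statement with some $p_\nu\in\Z^n$ in place of $b$.

To identify $p_\nu$, note that $N-Z$ is a function of $(X\cap W,N)$. Apply Lemma \ref{tilt} to $\sum_js_j\omega_j$ and to $\phi+\sum_js_j\omega_j$, for $s\in\mathbb R^n$. It shows that $N-Z$ converges in law to $\xi$ under $\PP$ and to $\xi+b$ under $\PP_\phi$. Hence $p_\nu\to b$, that is, $p_\nu=b$ for large $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The convergence of $N-Z$ has just been proved. Assertion \eqref{field} is Proposition \ref{flux} for $\phi=\psi$ and $b=0$, combined with Lemma \ref{tilt}.

Write $w(k)=\PP(N=k\mid\F_W)$. Given $b\in\Z^n$, take $t=C^{-1}b$ and $\phi=\sum_jt_j\omega_j$. Then $S_\phi=t\cdot(N-Z)$ and $\E e^{S_\phi}\to e^{t\cdot b/2}$, so that Proposition \ref{flux} reads
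\begin{equation*}
\E\sum_k\big|w(k)e^{t\cdot(k-Z)-t\cdot b/2}-w(k-b)\big|\longrightarrow0.
\end{equation*}
The exponential equals $\gamma_Z(k-b)/\gamma_Z(k)$. Multiplying the $k$-th term by $\gamma_Z(k)\le1$, we get
\begin{equation*}
\varepsilon_b:=\E\sum_k|w(k)\gamma_Z(k-b)-\gamma_Z(k)w(k-b)|\longrightarrow0.
\end{equation*}
Since $w$ and $\gamma_Z$ have mass one, the left-hand side of \eqref{theta} is at most $\sum_b\varepsilon_b$. Given $\F_W$, let $N'$ have law $\gamma_Z$ and be independent of $N$. Then $\sum_{|b|>R}\varepsilon_b\le2\PP(|N-N'|>R)$. The vectors $N-Z$ are tight, and $N'-Z$ has Gaussian tails uniformly in $Z$. We conclude by letting $\nu\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{guess}]
The infimum equals $1-\E\max_kw(k)$, and $\gamma_Z$ is largest at the integer nearest to $Z$. By \eqref{theta}, this integer is optimal up to $o(1)$. Its probability of error tends to the probability that $|\xi|>1/2$, which is the first limit.

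The variance of a law $w$ on $\Z$ is $\frac12\sum_{k,l}(k-l)^2w(k)w(l)$. The fourth moments of $N-Z$ and $N'-Z$ stay bounded, the former by Lemma \ref{tilt}. By \eqref{theta} and the Cauchy--Schwarz inequality, $\E\Var(N\mid\F_W)=\E v(Z)+o(1)$, where $v(z)$ is the variance of $\gamma_z$. The function $v$ is continuous and $1$-periodic. Hence $\E v(Z)=\E v(Z-N)\to\E v(-\xi)$, and $v(-\xi)=\Var(\xi\mid\xi\bmod1)$.
\end{proof}

\begin{rem}[Concentric discs]
Take for $\Omega$ the unit disc and $B_1=\{|x|\le r\}$. In both geometries,
\begin{equation*}
C=\frac1{2\log(1/r)},\qquad\gamma_Z(k)\propto r^{(k-Z)^2},\qquad\inf_Y\PP(Y\ne N)\longrightarrow\operatorname{erfc}\Big(\tfrac12\sqrt{\log(1/r)}\Big).
\end{equation*}
After a dilation, the flat case is the Ginibre process of fixed intensity observed in the annulus $\{rR<|x|<R\}$, as $R\to\infty$. Thus the whole exterior in the hyperbolic plane is exactly as informative, in the limit, as a flat annulus of the same modulus. The limiting probability of error is $r^{1/4+o(1)}$ as $r\to0$.
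\end{rem}

\section{The conditional variance at an arbitrary hyperbolic Landau level}
For a bounded Borel set $B\subset\D$, let
\begin{equation*}
\widetilde{\mathrm V}^\nu_m(B)=\E\Var(N_B\mid\F_{B^c})
\end{equation*}
be the mean conditional variance under $\PP^\nu_m$, and let $B^{(\tau)}=\{x:d(x,\D\setminus B)\ge\tau\}$.

\begin{teo}\label{vol}
Let $m\ge0$ be an integer.
\begin{enumerate}
\item For every $\nu>m+1/2$ there are $c,\tau>0$ such that, for every bounded Borel set $B$,
\begin{equation*}
c\,\lambda_0(B^{(\tau)})\le\widetilde{\mathrm V}^\nu_m(B)\le\frac{2(\nu-m)-1}{\pi}\lambda_0(B).
\end{equation*}
In particular, $(1-r^2)\widetilde{\mathrm V}^\nu_m(\{|x|\le r\})$ stays between two positive constants as $r\to1^-$.
\item Let $B\subset\D$ be a closed Jordan domain with $C^\infty$ boundary, and let $C$ be its capacity, defined as above with $\Omega=\D$. Then
\begin{equation*}
\frac{C}{2(2m+1)}\Big(1-\frac{2m+1}{2C}\Big)_+^2\le\liminf_{\nu\to\infty}\widetilde{\mathrm V}^\nu_m(B)\le\limsup_{\nu\to\infty}\widetilde{\mathrm V}^\nu_m(B)\le(2m+1)C.
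\end{equation*}
\end{enumerate}
\end{teo}

The identities \eqref{mod} fail for $m\ge1$, so we use the flux alone. Let $K$ be any projection on $L^2(E,\mu)$, let $B$ be a bounded Borel set, and let $u$ be a Borel function of modulus one such that
\begin{equation*}
\mathcal E:=\iint_{E^2\setminus B^2}|u(x)-u(y)|^2|K(x,y)|^2\mu(dx)\mu(dy)<\infty.
\end{equation*}
Then $[u,K]$ is Hilbert--Schmidt, so $KuK+1-K$ is a Fredholm operator. Denote its index by $\ind_K(u)$. It is additive under products of such functions, and it does not change when $u$ is modified on a bounded set.

\begin{pro}\label{index}
Under $\PP_K$,
\begin{equation*}
|\ind_K(u)|\le\mathcal E+2\sqrt{\mathcal E\;\E\Var(N_B\mid\F_{B^c})}.
\end{equation*}
\end{pro}

\begin{proof}
We first prove the inequality with the unconditional variance. Set $\chi=\chi_B$, $\chi'=1-\chi$, and
\begin{equation*}
\Delta=K-uK\bar u,\qquad A=1-K-uK\bar u,\qquad T=\Delta A=-A\Delta.
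\end{equation*}
Then $A^2+\Delta^2=1$, and $|\ind_K(u)|=|\tr\Delta^3|$ by \cite{ASS1}. We have $|\tr(\chi'\Delta^3\chi')|\le\|\Delta\chi'\|_2^2\le\mathcal E$. The operator $\chi\Delta\chi$ has trace zero, and $2(\Delta-\Delta^3)=TA-AT$. Hence
\begin{equation*}
-2\tr(\chi\Delta^3\chi)=\tr[\chi T\chi,\chi A\chi]+\tr(\chi T\chi'A\chi)-\tr(\chi A\chi'T\chi).
\end{equation*}
The first trace vanishes, because $\chi A\chi-\chi$ is of trace class. The norms $\|T\chi'\|_2$ and $\|\chi'T\|_2$ are at most $\sqrt{\mathcal E}$, and $\|\chi'A\chi\|_2\le2\|\chi'K\chi\|_2=2\sqrt{\Var N_B}$. Therefore
\begin{equation}\label{uncond}
|\ind_K(u)|\le\mathcal E+2\sqrt{\mathcal E\Var N_B}.
\end{equation}

Now let $U\subset B^c$ be a bounded Borel set. Given $\F_U$, the process $X\setminus U$ is determinantal, with a random projection $K_U=\chi_{U^c}K_U\chi_{U^c}$ as kernel, and
\begin{equation*}
\E K_U=\chi_{U^c}K\chi_{U^c}
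\end{equation*}
(\cite{BQS}, Proposition 2.5 and Lemma 1.14 of the arXiv version; see also \cite{BFQ}, section 2.7). Set
\begin{equation*}
\kappa(x,y)=\E|K_U(x,y)|^2-|K(x,y)|^2.
\end{equation*}
On $U^c\times U^c$ we have $\kappa=\E|K_U-K|^2\ge0$, and elsewhere $\kappa=-|K|^2$. For a bounded $F\subset U^c$, both $\E\|\chi_FK_U\|_2^2$ and $\|\chi_FK\|_2^2$ equal $\E N_F$. Letting $F$ increase to $U^c$, we obtain
\begin{equation*}
\iint_{U^c\times U^c}\kappa=\iint_{U^c\times U}|K|^2<\infty.
\end{equation*}
Thus $\kappa$ is integrable on $E^2$, and $K_U-K$ is almost surely Hilbert--Schmidt. In particular, $\ind_{K_U}(u)=\ind_K(u)$.

Conditioning decreases the mean variance, so \eqref{var} gives $\iint|f(x)-f(y)|^2\kappa\le0$ for bounded $f$ with bounded support. By dominated convergence, this holds for $f=u$. As $\kappa\ge0$ on $B^2$, it remains true when the integral is restricted to $E^2\setminus B^2$. In other words, the quantity $\mathcal E$ computed with $K_U$ has expectation at most $\mathcal E$. Apply \eqref{uncond} to $K_U$, take expectations and use the Cauchy--Schwarz inequality. This gives the proposition with $\F_U$ in place of $\F_{B^c}$. Let $U$ increase to $B^c$ and conclude by martingale convergence.
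\end{proof}

\begin{proof}[Proof of Theorem \ref{vol}]
The upper bound in (1) follows from \eqref{var}. For the lower bound, let $K=K^\nu_m$, and for $a\in\D$ set $g_a(x)=(x-a)/(1-\bar ax)$ and $u_a=g_a/|g_a|$. Take $\tau\ge2$ with $B^{(\tau)}$ non-empty, and let $a_1,\dots,a_k$ be a maximal $1$-separated subset of $B^{(\tau)}$. Then $k\ge c\,\lambda_0(B^{(\tau)})$. We apply Proposition \ref{index} to $u=u_{a_1}\cdots u_{a_k}$.

Let $(x,y)\notin B^2$, let $t=d(x,y)$, and let $[x,y]$ be the geodesic segment. For $a\in B^{(\tau)}$,
\begin{equation*}
|u_a(x)-u_a(y)|\le c\int_{[x,y]}e^{-2d(a,\cdot)}.
\end{equation*}
Indeed, if the segment stays at distance at least $1$ from $a$, this holds because the hyperbolic gradient of $u_a$ has length $2/\sinh(2d(a,\cdot))$. Otherwise the segment crosses the annulus $\{1\le d(a,\cdot)\le2\}$, and the integral is at least $e^{-4}$. On the segment, we also have $d(a,\cdot)\ge(\tau-t)_+$. With $h=\sum_ie^{-3d(a_i,\cdot)/2}$, it follows that
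\begin{equation*}
|u(x)-u(y)|^2\le c\,e^{-(\tau-t)_+}\,t\int_{[x,y]}h^2.
\end{equation*}
By \eqref{ker}, $|K(x,y)|^2\le c_{\nu,m}e^{-4(\nu-m)t}$. Use polar coordinates around $x$ and the invariance of the Liouville measure under the geodesic flow. We get
\begin{equation}\label{energy}
\mathcal E\le c_{\nu,m}\|h\|_{L^2(\lambda_0)}^2\int_0^\infty e^{-(\tau-t)_+}\,t^2e^{-4(\nu-m)t}\sinh(2t)\,dt.
\end{equation}
Since $4(\nu-m)>2$, the integral is finite and tends to zero as $\tau\to\infty$.

Next, the kernel $e^{-3d(x,y)/2}$ defines a bounded operator on $L^2(\lambda_0)$. This follows from Schur's test with the square root of the Poisson kernel, $\varphi(x)=\sqrt{1-|x|^2}/|1-x|$, whose mean over the hyperbolic circle of radius $t$ around $x$ is
\begin{equation*}
\frac{\varphi(x)}{2\pi\cosh t}\int_0^{2\pi}\frac{d\theta}{|1-e^{i\theta}\tanh t|}\le c\,(1+t)e^{-t}\varphi(x).
\end{equation*}
Up to a constant factor, $h$ is bounded by the image under this operator of the indicator of the union of the $k$ disjoint balls of radius $1/2$ around the $a_i$. Hence $\|h\|^2_{L^2(\lambda_0)}\le c\,k$. By \eqref{energy}, we may fix $\tau$, depending only on $\nu$ and $m$, so that $\mathcal E\le k/2$.

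It remains to compute the index. The estimate \eqref{energy} for a single point shows that $[u_a,K]$ is Hilbert--Schmidt. By \cite{EGIM}, the range of $K$ has the orthogonal basis
\begin{equation}\label{basis}
re^{i\theta}\mapsto e^{ij\theta}r^{|j|}(1-r^2)^{\nu-m}P^{(|j|,2(\nu-m)-1)}_{\min(m,m+j)}(1-2r^2),\qquad j\ge-m.
\end{equation}
In the normalized basis, $Ku_0K$ is a unilateral weighted shift. The moduli of its weights tend to $1$ because $[u_0,K]$ is compact, so $\ind_K(u_0)=-1$. By \eqref{ker}, $K(g_a(x),g_a(y))=\eta(x)K(x,y)\overline{\eta(y)}$ with $|\eta|=1$, whence $\ind_K(u_a)=-1$ for every $a$. Thus $\ind_K(u)=-k$, and Proposition \ref{index} gives $\widetilde{\mathrm V}^\nu_m(B)\ge k/8$. This proves (1).

For (2), let $\omega$ be the harmonic measure of $B$ and let $W=\D\setminus B$. As $N_B-S_\omega$ is $\F_W$-measurable, $\widetilde{\mathrm V}^\nu_m(B)\le\Var S_\omega$, which tends to $(2m+1)C$ by Lemma \ref{scal}.

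Now let $u$ be the function built from $\phi=\omega/C$ in the proof of Proposition \ref{flux}. It satisfies \eqref{lip} and winds once around $B$. Near the unit circle, it therefore equals $u_0^{\pm1}e^{i\vartheta}$ for some real Lipschitz function $\vartheta$ on $\D$. For large $\nu$, Lemma \ref{scal} shows that $[e^{is\vartheta},K]$ is Hilbert--Schmidt for $0\le s\le1$. Hence $\ind_K(e^{i\vartheta})=0$ by homotopy, and $|\ind_K(u)|=1$. By symmetry, $\mathcal E$ is an integral over $W\times\D$ plus an integral over $W\times B$. By Lemma \ref{scal}, the second tends to zero and
\begin{equation*}
\mathcal E\longrightarrow\frac{2m+1}{2\pi}\int_W\frac{|\nabla\omega|^2}{4C^2}\,dx=\frac{2m+1}{2C}.
\end{equation*}
Proposition \ref{index} gives $\widetilde{\mathrm V}^\nu_m(B)\ge(1-\mathcal E)_+^2/(4\mathcal E)$, and the theorem is proved.
\end{proof}

\begin{rem}
For $m=0$, Corollary \ref{guess} gives the limit of $\widetilde{\mathrm V}^\nu_m(B)$ in Theorem \ref{vol}(2). For $m\ge1$, we do not know whether this limit exists, nor whether the conditional law is again asymptotically a discrete Gaussian law.
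\end{rem}

\end{document}
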